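# Limits of Dynamics-Decoupling Control for Formations with Cycles and Hard Spacing Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a string of nonlinear agents, relaying the control actions lets each spacing error evolve on its own while a potential function keeps it within bounds. We determine how much of this survives on other graphs. We consider delay-free, displacement-based formations whose spacing errors must respect a fixed bound for all initial velocities. We measure how strongly a relative velocity depends on the initial relative velocities more than $R$ hops away. Fix a family of graphs of bounded degree, and a large enough bound $\Gamma$ on the relative accelerations caused by unit velocity errors. There are then three cases. If the graphs are uniformly quasi-isometric to trees, the dependence can be removed at a finite $R$. If they are uniformly Gromov hyperbolic but not of the first kind, its best decay is exponential in $R$. For all other families, including rings and square lattices, its optimal worst-case value is of order $1/\log\Gamma$ at every $R$. The lower bounds hold for all deterministic controllers, centralized ones included. We also reduce exact decoupling at a given radius to a linear feasibility problem. For a ring of $n+1$ agents the least radius is $\lceil (n-1)/4\rceil$.

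## I. Introduction

A large formation should respect hard limits on the spacing of neighboring agents, and an error in one place should not disturb the spacings elsewhere. Sabău, Morărescu, Buşoniu and Jadbabaie [1] address both demands for a string of heterogeneous nonlinear agents. Each agent adds a local term, built on an Artificial Potential Function (APF), to the control action of its predecessor. Each spacing error then has its own Lyapunov function, and after a small change of the law it obeys its own differential equation. Linear decoupling results for strings are given in [2], [3].

For other graphs, the two demands have mostly been studied separately. Funnel and barrier designs enforce constraints on the edges of a formation; see [4], [5] for recent results. System level synthesis produces closed loops of finite spatial range [6] and has a nonlinear version [7]. Exponential spatial decay is known for optimal controllers of spatially invariant systems [8] and for sensitivities of regular graph-structured programs [9]. These results do not determine the range of coupling between *relative* measurements under hard constraints. We know of no earlier lower bound on this range.

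### A. Motivation and Scope of Work

The authors of [1] ask whether their decoupling extends to more general measurement operators and to topologies with loops [1, Sections IV-B and VII]. We answer this question for displacement measurements on arbitrary connected graphs, without delays.

A linear law decouples every edge of every graph, but it violates any spacing bound when the initial velocities are large. The difficulty is therefore nonlinear. The errors around a cycle must sum to zero, and we show that this forces a decoupled closed loop to respond linearly in a suitable aggregate sense.

We impose a two-sided bound on each spacing error, which expresses collision avoidance together with a limited sensing range. Section VI-B gives cases in which collision avoidance alone yields the lower bounds.

### B. Contributions of the Paper

1. The least radius of exact, safe decoupling equals the bottleneck constant of the graph, up to absolute multiplicative and additive constants.
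2. For families of bounded degree, at a fixed and large enough acceleration bound, the coupling can be made to decay with distance if and only if the family is uniformly hyperbolic. Unless the family is tree-like, the best decay is exponential.
3. For all other families the optimal coupling has order $1/\log\Gamma$ at every radius. Reducing it to $\varepsilon$ requires accelerations exponential in $1/\varepsilon$.
4. Whenever some controller achieves exact, safe decoupling at radius $R$, an explicit extension of the architecture of [1] does so too. This can be decided in polynomial time.

Several ingredients are borrowed. The relay of control actions and the use of APFs come from [1], and the internal model in our controller is in the spirit of [6], [7]. The bottleneck property is due to Manning [10], and the layering in Lemma IV.3 follows [11]. Lemma IV.5 is a rooted, randomized version of Mineyev's bicombing [12]; see also [13]. Detours characterize hyperbolicity by [14], and a related linear theory is the $\ell_\infty$-cohomology of [15]. The doubling argument for almost additive maps goes back to Hyers [16], and the logarithmic drift of such maps appears in [17]. We prove every lemma that we use.

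### C. Paper Organization

Section II states the problem and Section III describes the controller. Section IV contains the main result. Section V gives the exact test, and Section VI applies it to the ring.

## II. General Framework and Problem Statement

Consider $n+1$ agents in $\mathbb R^d$,
$$\dot y_k=v_k,\qquad \dot v_k=f_k(v_k)+u_k,\qquad 0\le k\le n, \tag{1}$$
with known, locally Lipschitz $f_k$. Agent $0$ is the leader and follows an arbitrary $C^2$ trajectory. A constant nominal offset has been subtracted from each position, so the desired formation is $y_0=\dots=y_n$.

The formation is described by a connected simple graph $G$ on the agents, with edge set $E$ and incidence matrix $\mathcal J$. For an oriented edge $e=(j,k)$, the regulated measurements are
$$z_e\overset{def}{=}(\mathcal Jy)_e=y_j-y_k,\qquad z^v_e\overset{def}{=}(\mathcal Jv)_e=v_j-v_k .$$
Matrices act on each of the $d$ coordinates separately. We write $\|x\|_\infty=\max_e\|x_e\|_2$, and $\operatorname{dist}$ for the graph distance. A *geodesic* is a shortest path. For an integer $R\ge0$, the set $B(e,R)$ consists of the agents within distance $R$ of an endpoint of $e$.

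### A. Safety and Decoupling

Fix a deterministic controller, its initial state and the leader's trajectory. Start the agents in formation, with arbitrary relative velocities $x$. The outcome is an object of the following kind.

**Definition II.1.** A *response* assigns to each $x\in\operatorname{Im}\mathcal J$ a $C^1$ curve $z(\cdot\,;x)$ in $\operatorname{Im}\mathcal J$, with derivative $z^v(\cdot\,;x)$, such that $z(0;x)=0$ and $z^v(0;x)=x$.

**(i)** It is *safe* if $\|z(t;x)\|_\infty\le1$ for all $x$ and all $t\ge0$.

**(ii)** It has *peak at most* $\Gamma$ if every $z_e^v(\cdot\,;x)$ is $\Gamma$-Lipschitz in time whenever $\|x\|_\infty\le1$.

The two bounds equal to $1$ fix the units of length and speed. No regularity in $x$ is assumed, and the controller's information is unrestricted.

**Definition II.2.** The *leak at radius* $R$ of a response is the least $\varepsilon\in[0,\infty]$ such that
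$$\|z_e^v(t;x)-z_e^v(t;x')\|_2\le\varepsilon\max\{\|x\|_\infty,\|x'\|_\infty\} \tag{2}$$
for all $t$ and $e$, whenever $x=\mathcal Jv$, $x'=\mathcal Jv'$ and $v-v'$ is constant on $B(e,R)$. We denote by $\varepsilon_G(R,\Gamma)$ the infimum of this leak over safe responses with peak at most $\Gamma$.

Zero leak means that $z_e$ depends only on the initial relative velocities inside $B(e,R)$. For $R=0$, each edge evolves on its own.

### B. Two Graph Parameters

**Definition II.3.** A *detour* consists of a geodesic $P$, a vertex $m$ of $P$, and a walk $Q$ joining the ends of $P$. Its *depth* is $\operatorname{dist}(m,Q)$, and its *length* is the total length of $P$ and $Q$. The *bottleneck constant* $b(G)$ is the largest depth of a detour.

**Definition II.4.** The *hyperbolicity constant* $\delta(G)$ is the least integer $\delta$ with the following property: in every triangle of geodesics, each vertex of one side is within distance $\delta$ of a vertex of the other two sides.

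Two sides of a triangle form a detour for the third, so $\delta(G)\le b(G)$. A family has bounded $b$ exactly when its members are uniformly quasi-isometric to trees [10]. It is called *uniformly hyperbolic* when $\delta$ is bounded.

## III. A Control Architecture for General Graphs

Let $\hat{\mathcal J}$ be the incidence matrix of the complete graph. Its rows are indexed by the pairs $g=(i,j)$ of agents, with the edges of $G$ oriented as in $\mathcal J$.

**Definition III.1.** A *relay matrix* is a real matrix $\Pi$, with rows indexed by edges and columns by pairs, whose columns lie in $\operatorname{Im}\mathcal J$ and which satisfies $\Pi\hat{\mathcal J}=\mathcal J$. It is an *edge relay* if only columns indexed by edges of $G$ are nonzero. Its *tail* is
$$T(R)\overset{def}{=}\max_e\sum_{g\not\subset B(e,R)}|\Pi_{eg}| .$$

Let $M\ge1$ bound the absolute row sums of $\Pi$. Put $\rho=1/(2M)$ and take the APF
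$$V(\xi)=\frac{\|\xi\|_2^2}{\rho^2-\|\xi\|_2^2},\qquad \|\xi\|_2<\rho .$$
The controller has states $\xi_g,\eta_g\in\mathbb R^d$, initially zero. With $\nabla V$ applied to each pair separately, its equations are
$$\begin{aligned}
\dot\xi&=\eta+\hat{\mathcal J}v,\\
\dot\eta&=-2\dot\xi-\nabla V(\xi)-\hat{\mathcal J}\big(f(v)+u\big),\\
\nu&=\Pi\big(\xi-\nabla V(\xi)\big)-2z^v-z .
\end{aligned}\tag{3}$$
Control actions are relayed along a spanning tree rooted at the leader. If $j$ is the parent of $k$ and $e=(j,k)$, then
$$u_k=u_j+f_j(v_j)-f_k(v_k)-\nu_e . \tag{4}$$
This is the relay of [1], except that $f_j$ is evaluated at $v_j$ rather than $v_k$, which makes the cancellation exact.

**Lemma III.2.** If $\|z(0)\|_\infty\le1/2$, then for all initial velocities the law (3), (4) gives $\|z(t)\|_\infty<1$ for all $t$, and $(z,z^v)\to0$. Moreover:

**(i)** if $T(R)=0$, its response has zero leak at radius $R$;

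**(ii)** for an edge relay, the leak is at most $2T(R)$ and the peak is at most $11M^2$.

*Proof.* The vectors $\mathcal J(f(v)+u)$ and $\nu$ lie in $\operatorname{Im}\mathcal J$ and agree on a spanning tree. Hence $\ddot z=\nu$. For $g=(i,j)$, equations (1) and (3) give
$$\ddot\xi_g=-2\dot\xi_g-\nabla V(\xi_g),\qquad \xi_g(0)=0,\quad\dot\xi_g(0)=v_i(0)-v_j(0). \tag{5}$$
The energy $\frac12\|\dot\xi_g\|_2^2+V(\xi_g)$ has derivative $-2\|\dot\xi_g\|_2^2$. The solution therefore exists for all time, with $\|\xi_g\|_2<\rho$ and $\|\dot\xi_g(t)\|_2\le\|\dot\xi_g(0)\|_2$. By LaSalle's principle, $(\xi_g,\dot\xi_g)\to0$.

The residual $\zeta=z-\Pi\xi$ satisfies $\ddot\zeta=-2\dot\zeta-\zeta$. Also $\dot\zeta(0)=0$, because $\Pi\hat{\mathcal J}=\mathcal J$. Thus
$$z(t)=(1+t)e^{-t}z(0)+\Pi\xi(t),$$
which proves the bound and the convergence.

For $z(0)=0$ we have $z^v=\Pi\dot\xi$. By (5), the terms with $g\subset B(e,R)$ cancel in (2). This proves (i) and the leak bound in (ii).

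For an edge relay and $\|x\|_\infty\le1$, the states that enter $z$ satisfy $\|\dot\xi_g\|_2\le1$ and $V(\xi_g)\le1/2$. Since $\nabla V(\xi)=2(1+V(\xi))^2\xi/\rho^2$, we get $\|\nabla V(\xi_g)\|_2\le9M$. Therefore $\|\ddot z\|_\infty\le M(2+9M)\le11M^2$. ∎

**Remark III.3.** The spacing bound persists if arbitrary locally bounded disturbances $w_k$ are added to $\dot v_k$. The equation of $\zeta$ is unchanged. Equation (5) acquires the term $w_i-w_j$, so its energy grows at rate at most $\|w_i-w_j\|_2^2/8$ and stays finite.

### A. A First Look at the Effect of a Cycle

**Proposition III.4.** A safe response with zero leak at radius $0$ exists if and only if $G$ is a tree.

*Proof.* For a tree, $\mathcal J$ is onto, so the identity on the edges is an edge relay with $T(0)=0$.

Otherwise, orient the edges of a cycle consistently and give them initial relative velocities $(s,s',-s-s',0,\dots,0)$. Fix $t$. Let $F_i(s)$ be the error of the $i$-th edge when its initial relative velocity is $s$, minus its error when that velocity is $0$. Summing around the cycle gives
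$$F_1(s)+F_2(s')+F_3(-s-s')=0 .$$
Hence $F_1(s)=F_2(s)=-F_3(-s)$, and $F_1$ is additive. A bounded additive map vanishes. This holds for every $t$, whereas the time derivative of $F_1(s)$ at $t=0$ is $s$. ∎

## IV. The Attainable Degree of Decoupling

The next theorem is the main result.

**Theorem IV.1.** Let $R\ge0$ be an integer and let $\Gamma\ge4$. Put $\bar R=\max\{R,1\}$ and $N=\lceil\log_2(128\Gamma)\rceil$.

**(A)** If $R\ge12b(G)+3$, some law (3), (4) is safe, has zero leak at radius $R$, and has peak at most $11(24b(G)+6)^2$. If $b(G)\ge9\bar R$, no safe response has zero leak at radius $R$.

**(B)** Let $D\ge2$ and $\delta\ge1$ be integers. Suppose that $G$ has degrees at most $D$ and $\delta(G)\le\delta$. There are $\Gamma_0,C,c>0$, depending only on $D$ and $\delta$, such that one safe law (3), (4) has peak at most $\Gamma_0$ and leak at most $Ce^{-cR}$ at every radius $R$. If in addition $b(G)\ge9\bar R+2\delta+2$, then
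$$\varepsilon_G(R,\Gamma)\ge\frac{D^{-9\bar R-2\delta-1}}{8N}.$$

**(C)** Every graph satisfies
$$\varepsilon_G(R,\Gamma)\le\frac1{2\ln(\Gamma/2)} .$$
If $\delta(G)\ge9\bar R$, then
$$\varepsilon_G(R,\Gamma)\ge\frac1{2040\,N}.$$

The responses giving the upper bounds all satisfy $(z,z^v)\to0$. The lower bounds do not assume convergence.

Taking suprema over a family gives the classification announced in the abstract.

**Corollary IV.2.** Let $\mathcal G$ be a family of connected graphs of bounded degree, and put $\varepsilon(R)=\sup_{G\in\mathcal G}\varepsilon_G(R,\Gamma)$. For every sufficiently large $\Gamma$, exactly one row of the following table applies.

| Geometry of $\mathcal G$ | Optimal leak $\varepsilon(R)$ |
|---|---|
| $b$ bounded | zero for all large $R$ |
| $b$ unbounded, $\delta$ bounded | $e^{-\Theta(R)}$ as $R\to\infty$ |
| $\delta$ unbounded | $\Theta(1/\log\Gamma)$ for every $R$, with absolute constants |

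Trees and rectangular platoons with a bounded number of lanes belong to the first row. Complete binary trees with each level joined into a ring belong to the second; their hyperbolicity is proved in [18]. Rings and square lattices belong to the third.

### A. Construction of Relay Matrices

Choose for each agent $k$ a walk $\gamma_k$ from $k$ to the leader. The walks may be random, on a common finite probability space. Let $\chi(\gamma_k)\in\mathbb R^E$ count the signed traversals of each edge, so that $\chi(\gamma_k)^\top\mathcal Jv=v_k-v_0$. The rows
$$\Pi_{e,\cdot}=\mathbb E\big[\chi(\gamma_j)-\chi(\gamma_k)\big]^\top,\qquad e=(j,k),$$
then define an edge relay.

Suppose that $\gamma_j$ and $\gamma_k$ coincide once at most $\lambda_e$ initial steps are removed from each. Their common part cancels. If $\lambda_e\le R$, the remaining steps lie in $B(e,R)$. Hence
$$\sum_g|\Pi_{eg}|\le2\,\mathbb E\lambda_e,\qquad T(R)\le2\max_e\mathbb E\big[\lambda_e\mathbf 1_{\{\lambda_e>R\}}\big]. \tag{6}$$

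The *level* of an agent is its distance from the leader. Fix a shortest-path tree, in which the parent of each follower is one level lower.

**Lemma IV.3.** With $b=b(G)$, there is an edge relay with absolute row sums at most $24b+6$ and $T(12b+3)=0$.

*Proof.* Put two agents of level $r$ in the same class if some walk joins them through levels at least $r$. We first show that two such agents $p,q$ satisfy $\operatorname{dist}(p,q)\le6b+1$.

Let $m$ be a middle vertex of a geodesic from $p$ to $q$. The walk through high levels passes within $b$ of $m$, so $m$ has level at least $r-b$. The walk from $p$ to the leader and on to $q$, along the tree, also has a vertex within $b$ of $m$. That vertex has level at least $r-2b$, so it is within $2b$ of $p$ or $q$. Thus $\lfloor\operatorname{dist}(p,q)/2\rfloor\le3b$, as required.

Choose a representative in each class. Let each walk alternate two moves until it reaches the leader: follow a fixed geodesic to the representative of the current class, then step to that representative's parent.

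Adjacent agents of equal level share a class, so their walks merge after the first move. Suppose instead that $j$ is adjacent to $k$ and one level lower. The parent of the representative of $k$ then belongs to the class of $j$. In both cases $\lambda_e\le2(6b+1)+1$, and (6) applies. ∎

**Lemma IV.4.** Let $\delta(G)\le\delta$. Take geodesics from $p$ and $q$ to a vertex $o$, and vertices $p',q'$ on them at equal distance from $o$. If $\operatorname{dist}(p,p')>\operatorname{dist}(p,q)+\delta$, then $\operatorname{dist}(p',q')\le2\delta$.

*Proof.* The vertex $p'$ is farther than $\delta$ from any geodesic joining $p$ to $q$. It is therefore within $\delta$ of a vertex $q''$ on the side from $q$ to $o$. The distances of $q'$ and $q''$ from $o$ differ by at most $\delta$, so $\operatorname{dist}(q',q'')\le\delta$. ∎

**Lemma IV.5.** If $G$ has degrees at most $D\ge2$ and $\delta(G)\le\delta$ with $\delta\ge1$, there is an edge relay with absolute row sums at most $M$ and $T(R)\le Ce^{-cR}$. The positive constants $M,C,c$ depend only on $D$ and $\delta$.

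*Proof.* Call the levels divisible by $8\delta$ *checkpoints*. Rank the vertices of each checkpoint in a uniformly random order, independently for different checkpoints.

The walk from $k$ descends the tree, with one modification. Whenever its descent reaches a checkpoint at least $8\delta$ levels below $k$, it makes a *jump*. It follows a fixed geodesic to the top-ranked vertex of that checkpoint within distance $2\delta$, and then resumes its descent.

Let $j,k$ be adjacent, with the level of $k$ at least that of $j$. If the level of $k$ is below $8\delta$, then $\lambda_e\le8\delta$. Otherwise, consider the first checkpoint at which $\gamma_k$ jumps. Both walks reach it within $16\delta$ steps and without earlier jumps. By Lemma IV.4, they arrive at most $2\delta$ apart.

Two walks arriving at a checkpoint at most $2\delta$ apart leave it at most $6\delta$ apart. Since $8\delta>6\delta+\delta$, Lemma IV.4 shows that they arrive at the next checkpoint at most $2\delta$ apart again.

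At every checkpoint after the first, both walks jump. Their two sets of candidates intersect, and their union has at most $2D^{2\delta+1}$ vertices. The ranking there is independent of the arrival points. With conditional probability at least $\pi=1/(2D^{2\delta+1})$, the top-ranked vertex of the union lies in both sets, and the walks merge. They merge at the leader at the latest.

Consequently $\lambda_e\le18\delta+10\delta\kappa$, where $\Pr(\kappa>i)\le(1-\pi)^i$ for all integers $i\ge0$. The claim follows from (6). ∎

### B. A Lower Bound from Detours

The next lemma is the main step of all three lower bounds. Along a detour, doubling the initial velocity must almost double the response.

**Lemma IV.6.** Let $L\ge\bar R$ be an integer. Suppose that $G$ has a detour of depth at least $9L$ and length at most $\Lambda$. Then every safe response has positive leak $\varepsilon$ at radius $R$. If its peak is at most $\Gamma$, then
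$$\varepsilon\ge\frac{L}{4N\Lambda}.$$

*Proof.* We use initial velocities along the first axis and read only first coordinates, so we may take $d=1$. Number the vertices $p_i$ of $P$ consecutively, with $p_0=m$. If $p_*$ is the first vertex of $P$, the function
$$\phi(k)=\operatorname{dist}(p_*,k)-\operatorname{dist}(p_*,m)$$
is $1$-Lipschitz and satisfies $\phi(p_i)=i$.

*Step 1: four initial conditions.* For $a>0$ and $\sigma,\tau\in\{0,1\}$, let $h$ be the continuous function that vanishes on $(-\infty,-5L]$ and has slope
$$-\sigma a\ \text{ on }[-5L,-3L],\qquad(\sigma+\tau)a\ \text{ on }[-L,L],\qquad-\tau a\ \text{ on }[3L,5L],$$
and slope zero elsewhere. It is $2a$-Lipschitz, vanishes outside $(-5L,5L)$, and satisfies $|h|\le2La$.

Put $\theta(k)=2a\max\{0,8L-\operatorname{dist}(k,m)\}$. Let $v_k$ be the median of $-\theta(k)$, $h(\phi(k))$ and $\theta(k)$, and set $x_a^{\sigma\tau}=\mathcal Jv$. A median of $2a$-Lipschitz functions is $2a$-Lipschitz, so $\|x_a^{\sigma\tau}\|_\infty\le2a$. Also $x_a^{00}=0$.

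Within distance $L$ of $Q$ we have $\theta=0$, hence $v=0$. Within distance $L$ of $P$ we have $v=h\circ\phi$. Indeed, suppose that $\operatorname{dist}(k,p_i)\le L$ and $h(\phi(k))\ne0$. Then $|i|<6L$, so $\operatorname{dist}(k,m)<7L$ and $\theta(k)>2La$.

Call the $4L$ edges between $p_{-2L}$ and $p_{2L}$ the *middle edges*. Up to an additive constant, the restriction of $v$ to $B(e,R)$:

- depends only on $(\sigma+\tau)a$ if $e$ is a middle edge;
- depends only on $\sigma a$ if $e$ is an earlier edge of $P$;
- depends only on $\tau a$ if $e$ is a later edge of $P$;
- is zero if $e$ is an edge of $Q$.

*Step 2: approximate doubling.* Let $S(t;x)$ be the velocity of $p_{2L}$ minus that of $p_{-2L}$. It is a signed sum of $z_e^v(t;x)$ over the middle edges. Since $z^v\in\operatorname{Im}\mathcal J$, it is also a signed sum over the other steps of the closed walk formed by $P$ and $Q$. There are at most $\Lambda-4L$ such steps.

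For each of those steps, the local data are independent of $\sigma$ or independent of $\tau$. Applying (2) twice per step gives
$$\big|S(t;x_a^{11})-S(t;x_a^{10})-S(t;x_a^{01})+S(t;0)\big|\le4\varepsilon a(\Lambda-4L).$$
Near each middle edge, $x_a^{10}$ and $x_a^{01}$ have the same local data as $x_{a/2}^{11}$. Hence $S(t;x_a^{10})$ and $S(t;x_a^{01})$ each differ from $S(t;x_{a/2}^{11})$ by at most $8L\varepsilon a$.

Define $\Theta(t,a)=S(t;x^{11}_{a/2})-S(t;0)$. Adding the three estimates gives
$$|\Theta(t,2a)-2\Theta(t,a)|\le4\varepsilon a\Lambda .$$
Divide by $2a$ and sum over $a=1,2,\dots,2^{i-1}$. For every integer $i\ge1$,
$$\Theta(t,2^i)\ge2^i\big(\Theta(t,1)-2i\varepsilon\Lambda\big). \tag{7}$$

*Step 3: conflict with safety.* We have $\Theta(0,1)=2L$. Choose $t_0>0$ such that $\Theta(t,1)\ge L$ on $[0,t_0]$. Safety on the middle edges gives
$$\int_0^{t_0}S(t;x)\,dt\le4L . \tag{8}$$
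Integrating (7) therefore yields
$$2^it_0\,(L-2i\varepsilon\Lambda)\le4L+\Big|\int_0^{t_0}S(t;0)\,dt\Big| . \tag{9}$$
If $\varepsilon=0$, this fails for large $i$.

Now let the peak be at most $\Gamma$. Since $\|x^{11}_{1/2}\|_\infty\le1$, the function $\Theta(\cdot,1)$ is $8L\Gamma$-Lipschitz, so we may take $t_0=1/(8\Gamma)$. Moreover $|S(t;0)|\le4L\Gamma t$, so the right side of (9) is at most $8L$. Taking $i=N$ gives
$$L-2N\varepsilon\Lambda\le64L\Gamma\,2^{-N}\le L/2,$$
which is the claimed bound. ∎

It remains to find short detours.

**Lemma IV.7.** **(i)** If $\delta=\delta(G)\ge1$, then $G$ has a detour of depth at least $\delta$ and length at most $30\delta$.

**(ii)** Let $G$ have degrees at most $D\ge2$, and let $\delta(G)\le\delta$. If $b(G)\ge9L+2\delta+2$ for an integer $L\ge1$, then $G$ has a detour of depth at least $9L$ and length at most $2D^{9L+2\delta+1}$.

*Proof.* **(i)** Choose a geodesic triangle and a vertex $m$ on one side at distance exactly $\delta$ from the union $U$ of the other two. Let $o$ be the corner shared by those two sides.

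Walk from $m$ along its side in both directions, stopping after $2\delta$ steps or at a corner. This gives a geodesic $P$ of length at most $4\delta$, with ends $p,q$. Join $p,q$ by geodesics to nearest vertices $p',q'\in U$. These connections have length at most $\delta$, and they are trivial at a corner. They therefore stay at distance at least $\delta$ from $m$. Furthermore,
$$\operatorname{dist}(p',m)\le3\delta,\qquad\operatorname{dist}(p',q')\le6\delta .$$

Both $p'$ and $q'$ are joined to $o$ by geodesics inside $U$. If $\operatorname{dist}(p',o)\le8\delta$, set $p''=q''=o$. Otherwise, let $p''$ be $8\delta$ steps along the geodesic from $p'$ to $o$. It is at least $2\delta$ from any geodesic joining $p'$ to $q'$. It is therefore within $\delta$ of a vertex $q''$ on the geodesic from $q'$ to $o$. A geodesic from $p''$ to $q''$ stays at least $4\delta$ from $m$.

In both cases $\operatorname{dist}(q'',q')\le15\delta$. The walk $Q$ through $p,p',p'',q'',q',q$ stays at least $\delta$ from $m$. Its length is at most $(1+8+1+15+1)\delta=26\delta$.

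**(ii)** Put $r=9L+\delta$, and take a detour $(P,m,Q)$ of depth at least $r+\delta+2$. Move each vertex of $Q$ along a geodesic toward $m$ until its distance from $m$ is $r$. For the two ends of $Q$, use $P$ itself.

By Lemma IV.4, consecutive vertices have images at most $2\delta$ apart. Joining the images by geodesics gives a walk whose distance from $m$ stays in $[r-\delta,r+\delta]$. Erasing its loops leaves a path with at most $D^{r+\delta+1}$ vertices. This path and the $2r$ central edges of $P$ form the required detour, since $2r\le D^{r+\delta+1}$. ∎

### C. Proof of Theorem IV.1

**(A)** The construction follows from Lemmas IV.3 and III.2. The impossibility follows from Lemma IV.6 with $L=\bar R$.

**(B)** The construction follows from Lemmas IV.5 and III.2. The lower bound follows from Lemmas IV.7(ii) and IV.6 with $L=\bar R$.

**(C)** If $\delta(G)\ge9\bar R$, take $L=\lfloor\delta(G)/9\rfloor$. Then $L\ge\bar R$ and $\delta(G)\le17L$. Lemmas IV.7(i) and IV.6 give
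$$\varepsilon\ge\frac{L}{120N\delta(G)}\ge\frac1{2040N}.$$

For the upper bound, we average linear responses over a range of gains. Put $\ell=\ln(\Gamma/2)$ and $\mu=\max\{1,\|x\|_\infty\}$, and define
$$z(t;x)=\psi(t,\mu)\,x,\qquad\psi(t,\mu)=\frac1\ell\int_\mu^{\mu\Gamma/2}te^{-\beta t}\,\frac{d\beta}\beta .$$
A centralized controller that knows $x$ realizes this response through (4), with $\nu=\ddot z$.

The response is safe because $te^{-\beta t}\le1/(e\mu)$ throughout the integral, and it converges to zero with its derivative. Its peak is at most $\Gamma$ because $|\partial_t^2(te^{-\beta t})|\le2\beta$.

The function $H(s)=(1-s)e^{-s}$ takes values in $[-e^{-2},1]$ for $s\ge0$. Hence
$$\big|\mu\,\partial_\mu\partial_t\psi\big|=\frac{|H(\mu\Gamma t/2)-H(\mu t)|}{\ell}\le\frac{1+e^{-2}}{\ell}.$$
Suppose that $x$ and $x'$ agree on a given edge, and that $0<s=\|x\|_\infty\le s'=\|x'\|_\infty$. The left side of (2) for that edge is at most
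$$\frac{1+e^{-2}}{\ell}\;s\ln\frac{s'}s\le\frac{1+e^{-2}}{e\,\ell}\,s'\le\frac{s'}{2\ell}.$$
If $s=0$, it vanishes. The leak is thus at most $1/(2\ell)$ at radius $0$, and hence at every radius. ∎

## V. An Exact Test for Decoupling

Part (A) locates the least decoupling radius up to constants. The next result determines it exactly. It also shows that no other controller achieves exact, safe decoupling at a smaller radius than the architecture of Section III.

**Theorem V.1.** For every connected graph $G$ and every integer $R\ge0$, the following are equivalent:

**(A)** some safe response has zero leak at radius $R$;

**(B)** some relay matrix has $T(R)=0$.

Condition (B) is a rational linear system of polynomial size, so the least such $R$ can be computed in polynomial time.

*Proof.* Lemma III.2 shows that (B) implies (A). For the converse we may again take $d=1$.

Let $\mathbf e_j$ be the coordinate vectors. Let $\mathcal W_{ij}$ consist of the vectors in $\operatorname{Im}\mathcal J$ that vanish on every edge $e$ with $\{i,j\}\not\subset B(e,R)$. Condition (B) says that $\mathcal J$ belongs to the span of the matrices
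$$w(\mathbf e_i-\mathbf e_j)^\top,\qquad w\in\mathcal W_{ij}. \tag{10}$$
Suppose that it does not. By linear duality there are $Y_0,\dots,Y_n\in\mathbb R^E$ with
$$Y_i-Y_j\perp\mathcal W_{ij}\quad(i\ne j),\qquad\sum_jY_j^\top\mathcal J\mathbf e_j=1 . \tag{11}$$

Assume (A) and fix $t$. For $v\in\mathbb Z^{n+1}$, put $F(v)=z(t;\mathcal Jv)$ and $\partial_jF(v)=F(v+\mathbf e_j)-F(v)$. Zero leak implies that $\partial_jF_e=0$ whenever $j\notin B(e,R)$. Therefore $\partial_i\partial_jF\in\mathcal W_{ij}$.

By (11), the functions $\omega_j=Y_j^\top\partial_jF$ satisfy $\partial_i\omega_j=\partial_j\omega_i$. There is consequently a function $\Psi$ on $\mathbb Z^{n+1}$ with $\partial_j\Psi=\omega_j$ for all $j$.

Each $\omega_j$ is unchanged when the all-ones vector $\mathbf 1$ is added to $v$. Hence $\Psi(v+\mathbf 1)-\Psi(v)$ is a constant, say $K$. Let $\mathbf 1_{\le j}$ and $\mathbf 1_{<j}$ be the indicator vectors of the corresponding sets of indices. Raising the coordinates from $0$ to an integer $q$, one at a time, gives
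$$qK=\Psi(q\mathbf 1)-\Psi(0)=\sum_jY_j^\top\big[F(q\mathbf 1_{\le j})-F(q\mathbf 1_{<j})\big].$$
By safety, the right side is bounded in $q$, so $K=0$. Taking $q=1$, we obtain for every $t$
$$\sum_jY_j^\top\big[z(t;\mathcal J\mathbf 1_{\le j})-z(t;\mathcal J\mathbf 1_{<j})\big]=0 .$$
Differentiating at $t=0$ gives $\sum_jY_j^\top\mathcal J\mathbf e_j=0$, contrary to (11). ∎

## VI. The Ring Example and Further Considerations

### A. Closing the String into a Ring

A string can be decoupled at radius $0$. One additional edge makes the least radius proportional to the number of agents.

**Proposition VI.1.** A ring of $n+1\ge3$ agents has a safe response with zero leak at radius $R$ if and only if $4R+2\ge n+1$.

*Proof.* Orient the ring consistently, so that $\operatorname{Im}\mathcal J=\{x:\sum_gx_g=0\}$. Here $\mathbf e_g$ denotes the coordinate vector of the edge $g$.

Suppose that $4R+2\ge n+1$. Split the ring into two paths $P,P'$ of at most $2R+1$ edges each, and let $e,e'$ be central edges of these paths. For $x\in\operatorname{Im}\mathcal J$,
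$$x=\sum_{g\in P}(\mathbf e_g-\mathbf e_e)x_g+\sum_{g\in P'}(\mathbf e_g-\mathbf e_{e'})x_g+(\mathbf e_e-\mathbf e_{e'})\sum_{g\in P}x_g .$$
The last sum is the relative velocity of the two common endpoints of $P$ and $P'$. Both endpoints lie in $B(e,R)\cap B(e',R)$. The identity thus defines a relay matrix with $T(R)=0$.

Suppose that $4R+2<n+1$. Each $B(e,R)$ spans a proper arc of $2R+1$ edges. Consider a linear map of $\operatorname{Im}\mathcal J$ into itself whose $e$-th output depends only on that arc. This output has a unique expression $\sum_gc_{eg}x_g$ with coefficients supported on the arc. The outputs sum to zero on $\operatorname{Im}\mathcal J$, so $\sum_ec_{eg}$ is independent of $g$. This common value depends linearly on the map and equals $1$ for the identity.

The maps (10) are spanned by those with $w=\mathbf e_e-\mathbf e_{e'}$. For such a map, some edge lies outside the arcs of both $e$ and $e'$, so the common value is $0$. The identity is therefore not in their span, and Theorem V.1 applies. ∎

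### B. Weaker Safety Requirements

**Remark VI.2.** The quantitative part of Lemma IV.6 uses safety only for $\|x\|_\infty\le2^N<256\Gamma$. For comparison, the linear law $\ddot z=-\Gamma z^v-\Gamma^2z/4$ has zero leak and peak at most $\Gamma$. It respects the spacing bound for $\|x\|_\infty\le e\Gamma/2$. The lower bounds therefore apply as soon as the range of safe velocities must exceed that of this linear law by an absolute factor.

**Remark VI.3.** Safety enters Lemma IV.6 only through the one-sided inequality (8). Suppose that $P$ runs from front to back along a lane with unit nominal gaps. Then (8) follows from collision avoidance alone. This covers ring roads and square arrays of lanes.

On a ring road, the gaps are positive and have a fixed sum, so collision avoidance also bounds every spacing error. The proof of Theorem V.1 needs only some such bound. The threshold of Proposition VI.1 thus holds there under collision avoidance alone.

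## VII. Conclusions

Under hard two-sided spacing bounds, the decoupling of [1] extends edge by edge exactly to trees, and at bounded radius exactly to tree-like families. Among families of bounded degree, it extends with spatial decay, at a fixed acceleration bound, exactly to the uniformly hyperbolic ones. On every other family, a leak of order $1/\log\Gamma$ remains at all distances, and this order is attained.

We have not optimized the constants of Theorem IV.1 or identified the best exponential rate in part (B). Communication delays, hyperbolic graphs of unbounded degree, and collision avoidance alone on general graphs are not covered by these results.
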